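# Doubly Optimal Bandit Learning for Every Player in Large Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study no-regret learning from bandit feedback in smooth, strongly monotone games with $N$ players. Existing last-iterate guarantees bound the total squared distance to equilibrium, and they say nothing about a given player until polynomially many rounds in $N$ have passed. We ask how long it takes until no player can profit much by deviating. We give an uncoupled algorithm with adversarial regret $\tilde O(\sqrt T)$. When all players use it, with high probability every profile played in the second half of the horizon is an $O(\log^3(NT)/\sqrt T)$-Nash equilibrium. The number of rounds needed thus falls from polynomial to polylogarithmic in $N$, at the optimal rate in $T$. Two lower bounds for noisy rewards show that the natural strengthenings fail. A single player's squared distance to her equilibrium action can be of order $\min\{1,N/\sqrt T\}$, and any guarantee that covers all rounds loses a factor $N^{1/9}$.

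## 1 Introduction

In multi-agent learning with bandit feedback, players repeatedly choose actions in an unknown game, and each sees only her own reward. Two things are asked of a learning rule. It should have low regret against arbitrary opponents, and it should lead to equilibrium when everybody uses it. Ba, Lin, Zhang and Zhou (2021) call a rule *doubly optimal* if it does both at the best possible rate. For smooth, strongly monotone games they give a rule with regret $\tilde O(\sqrt T)$ and squared distance to equilibrium $\tilde O(T^{-1/2})$.

These two guarantees have different scope. Regret is a promise to each player. The distance is a sum over players, and it grows at least linearly with their number $N$. Dividing by $N$ describes the average player, but an approximate Nash equilibrium must satisfy all of them. A player's best response may be any Lipschitz function of the other actions. The small errors and experiments of $N-1$ opponents can therefore shift it by $\sqrt N$ times their individual size.

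This leads to our question: *can no-regret learners reach a profile that satisfies every player, in a number of rounds that hardly depends on how many players there are?*

### 1.1 Related Work

One-point gradient estimates in online learning go back to Flaxman et al. (2005). For smooth, strongly concave rewards, Hazan and Levy (2014) obtained $\tilde O(\sqrt T)$ regret by sampling from shrinking barrier ellipsoids. With noisy rewards in dimension $d$, Shamir (2013) proved lower bounds of order $d\sqrt T$ for regret and $d/\sqrt T$ for optimization error.

In strongly monotone games, Bravo et al. (2018) proved a last-iterate rate of $T^{-1/3}$. The rate $T^{-1/2}$ is due to Ba et al. (2021), the closest work to ours, and under other assumptions to Drusvyatskiy et al. (2021) and Tatarenko and Kamgarpour (2023). These results bound the total distance. Dong et al. (2024) treat monotone games. Fiegel et al. (2025) show that last-iterate requirements slow down uncoupled learning in matrix games. We know of no bound for strongly monotone games that controls every player with subpolynomial dependence on $N$.

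Logarithmic dependence on $N$ is known in finite games for correlated equilibria (Goldberg and Roth, 2016). It is also known for constant-accuracy Nash equilibria when each player affects each other player by at most $1/N$ (Goldberg et al., 2019). We make no such assumption of small influence.

Our algorithm borrows several ideas. The barrier geometry and the mirror step follow Hazan and Levy (2014) and Ba et al. (2021). Keeping a strategy until a statistical test rejects it is the principle of regret testing (Foster and Young, 2006). Our friction term is the minimax concave penalty of Zhang (2010), written in a local norm. The analysis is reminiscent of multi-stage sparse estimation (Agarwal et al., 2012) and of De Giorgi's use of rising truncation levels to pass from $L^2$ to $L^\infty$ bounds.

### 1.2 Our Contributions

We answer the question affirmatively. A player rests at a fixed mixed strategy until a test rejects it, and then runs mirror descent with a small friction. Her tolerance *rises* from stage to stage. The expected number of players who move then decays geometrically, so after $O(\log(NT))$ stages nobody moves.

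With the per-player parameters and the condition number fixed, this yields an $\epsilon$-Nash equilibrium in $\epsilon^{-2}\operatorname{polylog}(N/\epsilon)$ rounds (Theorem 3.3). The same algorithm has regret $\tilde O(\sqrt T)$ (Theorem 2.4). Both results allow arbitrary convex action sets, equilibria on the boundary, and reward noise that is correlated across players.

Section 4 shows that some logarithmic factor in $N$ is necessary, and that one player may need $\Omega(N^2)$ rounds to approach her exact equilibrium action. It also shows that no horizon-free algorithm can have our guarantee. Proofs are in the appendix.

## 2 Single-Agent Learning with Bandit Feedback

Let $\mathcal X\subset\mathbb R^d$ be compact and convex with nonempty interior. In round $t$, an adversary who knows the past chooses a $\beta$-strongly concave function $u^t$ with $\ell$-Lipschitz gradient. The learner plays $\hat x^t\in\mathcal X$ and observes $\hat u^t\in[-L,L]$, whose conditional mean is $u^t(\hat x^t)$. Exact feedback is a special case. We write $\kappa=\ell/\beta$ and
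$$\mathrm{Reg}_T=\max_{x\in\mathcal X}\mathbb E\sum_{t=1}^T\big(u^t(x)-u^t(\hat x^t)\big).$$

The horizon consists of $2K$ stages of $m$ rounds, where $K\ge\log T$. We assume $T=2Km$; leftover rounds can be spent at the start. The parameters are
$$\lambda=\frac1{64K},\qquad \varepsilon=\frac{c_0\lambda}{\kappa^4},\qquad \alpha=\frac\varepsilon\kappa,\qquad \sigma=\varepsilon\sqrt{\frac m{8K}},\qquad \mu=\frac{5dL}{\alpha\sigma}=O\Big(\frac{dL\kappa^9K^3}{\sqrt T}\Big).$$
Here $c_0\le1/8$ is a small absolute constant, fixed in Appendix C. The letters $C$ and $c$ denote positive absolute constants that do not depend on $c_0$.

### 2.1 Self-Concordant Barrier and Local Norms

Let $R$ be a $\nu$-self-concordant barrier for $\mathcal X$, with $\nu\ge1$ and minimizer $\bar x$. The function $\psi=R+\frac\beta{2\mu}\|\cdot\|^2$ is self-concordant. Let $H=\nabla^2\psi$ and $\|y\|_x^2=y^\top H(x)y$, with dual norm $\|\cdot\|_{x,*}$. Let $D$ be the Bregman divergence of $\psi$, and put
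$$J(q,x)=D(q,x)+D(x,q),\qquad h(r)=\frac{r^2}{1+r}\ge\frac12\min\{r,r^2\}.$$
The following facts are standard (Nesterov, 2018, Chapter 5).

**Lemma 2.1.** *Let $x,q\in\operatorname{int}\mathcal X$ and $r=\|q-x\|_x$.*

*(a) Every $y$ with $\|y-x\|_x<1$ lies in $\operatorname{int}\mathcal X$. If $r<1$, then $(1-r)^2H(x)\preceq H(q)\preceq(1-r)^{-2}H(x)$.*

*(b) $D(q,x)\ge r-\log(1+r)$ and $J(q,x)\ge h(r)$. In particular, $D(q,x)\ge h(r)/2$ and $r\le2D(q,x)+1$.*

*(c) $\|\nabla R(x)\|_{x,*}\le\sqrt\nu$. For $y\in\mathcal X$ and $s\in[0,1)$, we have $\langle\nabla R(x),y-x\rangle\le\nu$ and $R(x+s(y-x))\le R(x)-\nu\log(1-s)$.*

### 2.2 Single-Shot Estimator

To *probe* at $x$, the learner draws $z$ uniformly from the unit ball, plays $\hat x=x+\alpha H(x)^{-1/2}z$, observes $\hat u$, and forms
$$\hat w=\frac{(d+2)\hat u}{\alpha\mu}H(x)^{1/2}z-\nabla R(x).$$
We sample from the ball because products of balls have dimension-free concentration. Products of spheres do not when $d=1$.

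**Lemma 2.2.** *If the reward function is $u$, then $\mathbb E\hat w=\mu^{-1}\mathbb E[\varphi(z)\nabla u(\hat x)]-\nabla R(x)$, where $\varphi\ge0$ and $\mathbb E\varphi(z)=1$.*

### 2.3 Friction

The *friction* with anchor $a\in\operatorname{int}\mathcal X$ and level $\theta\le1/32$ is
$$\pi(x)=\int_0^{\|x-a\|_a}(\theta-s/8)_+\,ds.$$
Set $\partial\pi(x)=\{\nabla\pi(x)\}$ for $x\ne a$, and $\partial\pi(a)=\{b:\|b\|_{a,*}\le\theta\}$.

**Lemma 2.3.** *The function $\pi+\psi/4$ is convex. If $b\in\partial\pi(x)$, $b'\in\partial\pi(x')$ and $r=\|x-a\|_a$, then*
$$\langle b-b',x-x'\rangle\ge-\tfrac14J(x,x'),\qquad \|b\|_{x,*}\le\theta,\qquad \langle b,x-a\rangle\ge\theta r-\tfrac14h(r).$$

### 2.4 Algorithm and Regret Bound

**Algorithm 1 (Mirror descent with rising tolerance).** Set $a^1=\bar x$. In stage $k=1,\dots,2K$, number the rounds $t=1,\dots,m$. Let $\pi$ be the friction with anchor $a^k$ and level $\theta=k\lambda$.

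1. **Rest.** Probe at $x^t=a^k$. Stop after the first round $\tau$ with
$$\Big\|\sum_{t\le\tau}\hat w^t\Big\|_{a^k,*}>\theta\tau+2\varepsilon m,$$
and set $\tau=m$ if there is none. In stage 1, skip this step and set $\tau=0$.
2. **Move.** If $\tau<m$, set $x^{\tau+1}=\bar x$. For $t=\tau+1,\dots,m$, probe at $x^t$, take the $b^t\in\partial\pi(x^t)$ of least norm, and set
$$x^{t+1}=\arg\min_x\big\{D(x,x^t)-\eta_t\langle\hat w^t-b^t,x\rangle\big\},\qquad \eta_t=\frac4{t-\tau+8\sigma}.$$
3. **Anchor.** Set $a^{k+1}=a^k$ if $\tau\ge m/2$, and $a^{k+1}=x^{m+1}$ otherwise.

**Theorem 2.4.** *Algorithm 1 satisfies $\mathrm{Reg}_T\le C\nu K\mu T=O(\nu dL\kappa^9K^4\sqrt T)$.*

**Remark 2.5.** Treating $\nu$, $L$ and $\kappa$ as constants, as Ba et al. do, this is the optimal order $\tilde O(d\sqrt T)$ whenever $K$ is logarithmic.

The proof rests on the following bounds for one stage.

**Lemma 2.6.** *Suppose $L\ge\nu\mu$. In every stage, $\|\sum_{t\le\tau}\hat w^t\|_{a^k,*}\le\theta\tau+3\varepsilon m$. If $\tau<m$, then for every $q\in\operatorname{int}\mathcal X$,*
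$$\sum_{t>\tau}\Big[\langle\hat w^t-b^t,q-x^t\rangle-\tfrac14D(q,x^t)\Big]\le2\sigma D(q,\bar x)+4K\sigma^2-\frac{m-\tau}4D(q,x^{m+1}).$$

The lemmas are proved in Appendix A and the theorem in Appendix B.

## 3 Multi-Agent Learning with Bandit Feedback

### 3.1 Large Strongly Monotone Games

Player $i\in\{1,\dots,N\}$ has an action set $\mathcal X_i\subset\mathbb R^d$ and a $\nu$-self-concordant barrier $R_i$, as in Section 2. Her reward $u_i$ is continuous on $\mathcal X=\prod_i\mathcal X_i$ and continuously differentiable in $x_i$. Write $v=(\nabla_1u_1,\dots,\nabla_Nu_N)$.

She observes $\hat u_i^t\in[-L,L]$, whose mean given the past and the joint action is $u_i(\hat x^t)$. The observations of different players may be dependent.

**Definition 3.1.** The game is *smooth and strongly monotone* if, for all $x,x'\in\mathcal X$,
$$\langle v(x)-v(x'),x-x'\rangle\le-\beta\|x-x'\|^2,\qquad\|v(x)-v(x')\|\le\ell\|x-x'\|.$$

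Such a game has a unique Nash equilibrium $x^\star$, and each $u_i$ is $\beta$-strongly concave in $x_i$. Positive weights in the monotonicity condition, as in Ba et al., are handled by letting each player multiply her reward by her weight.

A profile $x$ is an *$\epsilon$-Nash equilibrium* if
$$\mathrm{Gap}(x):=\max_i\max_{q\in\mathcal X_i}\big(u_i(q;x_{-i})-u_i(x)\big)\le\epsilon.$$

**Example 3.2 (Pricing and Cournot games).** Consider the retailer game $u_i(x)=x_i(Ax+b)_i$ with bounded revenues. If $A+A^\top\preceq-2\beta I$, then $\kappa\le2\|A\|/\beta$ for every $N$, with no need for diagonal dominance. The condition number is also bounded in Cournot markets with smooth, strongly convex costs and a price that decreases linearly in average output. With linear costs $\kappa=N+1$, and our bounds give no improvement.

### 3.2 Finite-Time Last-Iterate Rate for Every Player

**Theorem 3.3.** *In a smooth, strongly monotone game, let all players run Algorithm 1 with the same parameters and independent randomness. With probability at least $1-CNTe^{-K}$, every round $t>T/2$ satisfies*
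$$\mathrm{Gap}(\hat x^t)\le2\nu\mu,\qquad\|\hat x^t-x^\star\|^2\le3N\nu\mu/\beta.$$
*In particular, for $K=\lceil2\log(NT)\rceil$, with probability at least $1-C/(NT)$,*
$$\max_{T/2<t\le T}\mathrm{Gap}(\hat x^t)=O\Big(\frac{\nu dL\kappa^9\log^3(NT)}{\sqrt T}\Big).$$

The players share a clock and an upper bound on $\log N$. They do not communicate or observe one another.

**Remark 3.4.** A simpler problem explains the rising tolerance. Let $F$ be a Euclidean contraction, and suppose each player knows her block of $r^k=F(x^k)-x^k$ up to an error $\varepsilon$. Plain iteration leaves an error of order $\varepsilon\sqrt N$.

Instead, let her move along her estimate $\hat r_i^k$ by the distance $(\|\hat r_i^k\|-(2k+1)\varepsilon)_+$. This is at most her *excess* $(\|r_i^k\|-2k\varepsilon)_+$, and
$$\|r_i^{k+1}\|\le(2k+2)\varepsilon+\|F_i(x^{k+1})-F_i(x^k)\|.$$
So the vector of excesses contracts with no additive error. Algorithm 1 creates the same effect while also controlling regret and exploring near the boundary.

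The main step is the following estimate. Let $M_k$ be the number of players who move in stage $k$, that is, who have $\tau_i<m$.

**Lemma 3.5.** *Under the assumptions of Theorem 3.3, if $L\ge\nu\mu$, then $\mathbb EM_k\le CNm(3^{-k}+e^{-K})$.*

The lemma is proved in Appendix C and the theorem in Appendix D.

## 4 Lower Bounds

Let $\mathcal G_N$ be the class of $N$-player games with $\mathcal X_i=[-1,1]$, $\beta=1/2$ and $\ell=3/2$, in which the observed rewards are conditionally independent and take values in $\{-2,2\}$. The bounds below hold even for a central algorithm that chooses all actions and sees all rewards.

**Theorem 4.1.** *Let $N\ge2$ and $T\ge1$, and fix any algorithm.*

*(i) In some game of $\mathcal G_N$, $\mathrm{Gap}(\hat x^T)\ge c\min\{1,\sqrt{(\log N)/T}\}$ with probability at least $1/4$.*

*(ii) In some game of $\mathcal G_N$, $\mathbb E|\hat x_N^T-x_N^\star|^2\ge c\min\{1,N/\sqrt T\}$.*

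By (i), the gap in Theorem 3.3 is optimal in $N$ and $T$ up to logarithmic factors. By (ii), the distance bound is optimal in the same sense for $T\ge N^2$, even if only one player's distance is counted.

**Theorem 4.2.** *For all large $N$ and every algorithm, there is a game in $\mathcal G_N$ in which, with probability at least $3/4$, some round $t\in(N^2,N^3]$ has*
$$\mathrm{Gap}(\hat x^t)>cN^{1/9}t^{-1/2}.$$

**Remark 4.3.** This interval is covered by $O(\log N)$ windows of the form $(T/2,T]$. Hence an algorithm that does not use the horizon cannot satisfy the last conclusion of Theorem 3.3 for all $T$. This applies to the decreasing-step algorithms of Bravo et al. and Ba et al., under any horizon-free tuning.

Both theorems are proved in Appendix E.

## 5 Concluding Remarks and Future Directions

In a well-conditioned strongly monotone game, no-regret learners can satisfy every player after polylogarithmically many rounds in $N$. Locating even one coordinate of the exact equilibrium can take polynomially many.

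We have not optimized the powers of $\kappa$, $\nu$ and the logarithm, and our constants are not meant for practice. We also do not claim that the exponent $1/9$ is sharp. The best dependence on $N$ for guarantees that cover every round remains open.

## Appendix A. Proofs of Lemmas 2.2, 2.3 and 2.6

**Conventions for Appendices A–D.** Strong concavity and $|u|\le L$ bound the squared diameter of an action set by $16L/\beta$. Theorems 2.4 and 3.3 are therefore trivial if $L<\nu\mu$, and we assume $L\ge\nu\mu$.

Divide rewards by $\mu$ and multiply actions by $\sqrt{\beta/\mu}$. The algorithm is unchanged, and now $\beta=\mu=1$ and $\ell=\kappa$. Thus $\|\cdot\|_{x,*}\le\|\cdot\|\le\|\cdot\|_x$ and $D(q,x)\ge\frac12\|q-x\|^2$. Since $\sigma=5dL\kappa/\varepsilon$, we have
$$1\le\nu\le L\le\sigma,\qquad\operatorname{diam}^2\le16L,\qquad 8K\sigma^2=\varepsilon^2m,\qquad\kappa^2L\le\varepsilon^2m.\tag{1}$$
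The map $\nabla\psi$ is a homeomorphism onto $\mathbb R^d$. By induction on the rounds, the iterates stay in a fixed compact subset of the interior, so all expectations below are finite.

**Lemma 2.2.** The function $(1-\|z\|^2)/2$ has gradient $-z$, vanishes on the unit sphere, and has mean $1/(d+2)$ on the ball. Integration by parts gives the claim with $\varphi(z)=(d+2)(1-\|z\|^2)/2$. ∎

**Lemma 2.3.** The function $\pi+r^2/16$ is convex, since its derivative in $r$ is $\max\{\theta,r/8\}$. On $\{r<0.29\}$, the function $\psi/4-r^2/16$ is convex by Lemma 2.1(a). On $\{r>1/4\}$, the function $\pi$ is constant. So $\pi+\psi/4$ is locally convex, hence convex. Monotonicity of its subdifferential gives the first inequality.

Next, $b=0$ if $r\ge8\theta$. Otherwise $\|b\|_{x,*}\le(\theta-r/8)/(1-r)\le\theta$. Finally,
$$\langle b,x-a\rangle=\theta r-\min\{\theta r,r^2/8\}\ge\theta r-h(r)/4.\qquad∎$$

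**Lemma 2.6.** Both $\hat w^t$ and $\hat w^t-b^t$ have dual norm at $x^t$ at most $(d+2)L/\alpha+\sqrt\nu+1\le\sigma$. The test did not fire before round $\tau$, and $\sigma\le\varepsilon m$. This proves the first claim.

For $t>\tau$, put $y=\eta_t(\hat w^t-b^t)=\nabla\psi(x^{t+1})-\nabla\psi(x^t)$. The three-point identity gives
$$\langle y,q-x^t\rangle=D(q,x^t)-D(q,x^{t+1})+\langle y,x^{t+1}-x^t\rangle-D(x^{t+1},x^t).$$
Let $s=\eta_t\sigma\le1/2$. By Lemma 2.1(b), the last two terms total at most $\sup_{r\ge0}\{sr-r+\log(1+r)\}\le s^2$. Divide by $\eta_t$ and sum, using $1/\eta_t=(t-\tau)/4+2\sigma$ and $\sum_t\eta_t\le4\log T\le4K$. ∎

## Appendix B. Proof of Theorem 2.4

Fix $x\in\mathcal X$ and let $q=(1-1/T)x+\bar x/T$. Replacing $x$ by $q$ costs at most $2L\le2T$. Lemma 2.1(c) gives $R(q)-R(\bar x)\le\nu K$, so $D(q,\bar x)\le CK\sigma$.

Let $\mathbb E_t$ denote expectation given the past and $u^t$. By Lemma 2.2, $\mathbb E_t\hat w^t$ is within $\kappa\alpha=\varepsilon$ of $\nabla u^t(x^t)-\nabla R(x^t)$. Smoothness gives $u^t(x^t)-\mathbb E_tu^t(\hat x^t)\le\kappa\alpha^2/2\le1$. By strong concavity,
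$$\begin{aligned}\mathbb E_t[u^t(q)-u^t(\hat x^t)]&\le\langle\mathbb E_t\hat w^t,q-x^t\rangle-D(q,x^t)+R(q)-R(x^t)+\varepsilon\|q-x^t\|+1\\&\le\mathbb E_t\big[\langle\hat w^t,q-x^t\rangle-\tfrac34D(q,x^t)\big]+C\nu K.\end{aligned}$$

We sum the last bracket over stage $k$. By Lemmas 2.6 and 2.1(b), the resting rounds contribute at most
$$(\theta\tau+3\varepsilon m)\big(2D(q,a^k)+1\big)-\tfrac34\tau D(q,a^k)\le m+\big(6\varepsilon m-\tfrac\tau4\big)D(q,a^k).$$
In a moving round, $\langle b^t,q-x^t\rangle\le\theta(2D(q,x^t)+1)$. By Lemma 2.6 and (1), these rounds contribute at most $Cm-\frac{m-\tau}4D(q,x^{m+1})$.

The new anchor comes from the longer of the two phases. The stage therefore contributes at most
$$Cm+6\varepsilon m\,D(q,a^k)\mathbf 1_{k>1}-\tfrac m8D(q,a^{k+1}).$$
Since $6\varepsilon\le1/8$, the divergences telescope. The regret is at most $C\nu KT$, which is $C\nu K\mu T$ in the original units. ∎

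## Appendix C. Proof of Lemma 3.5

We attach to each stage a target profile, an equilibrium of the game with barrier and friction. We show that the target is near the anchors, that play tracks the target, and that few tests can then fire. Player indices on $R$, $\psi$, $H$, $D$ and $J$ are omitted.

### C.1 Preliminaries

**Coupling.** Let $x,y$ be fixed and let $\hat x,\hat y\in\mathcal X$ be random, with $\|(\hat x-x)-(\hat y-y)\|\le e$ surely. Put $G=\mathbb E[v(\hat x)-v(\hat y)]$. Then
$$\|G\|^2\le2\kappa^2(\|x-y\|^2+e^2),\qquad\langle G,x-y\rangle\le-\tfrac78\|x-y\|^2+C\kappa^2e^2.\tag{2}$$
The first bound is Lipschitz continuity. For the second, write $s=\|x-y\|$. Then
$$\langle v(\hat x)-v(\hat y),x-y\rangle\le-\|\hat x-\hat y\|^2+\kappa e\|\hat x-\hat y\|\le-s^2+3\kappa se+\kappa e^2,$$
and Young's inequality applies.

**Targets.** Fix a stage with anchors $a=(a_i)$ and frictions $\pi_i$. Let $\zeta_i=\alpha H(a_i)^{-1/2}z_i$, with the $z_i$ independent and uniform on the ball. For $p\in\mathcal X$, define
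$$r_i=\|p_i-a_i\|_{a_i},\qquad\hat p_i=p_i+(1-2r_i)_+\zeta_i,\qquad g(p)=\mathbb E_zv(\hat p).$$
Lemma 2.1(a) gives $\hat p\in\mathcal X$, and
$$\|\hat p_i-p_i-\zeta_i\|\le2\alpha\min\{r_i,1\}.\tag{3}$$

The map sending $p$ to the minimizer over $q$ of $\sum_i(\psi+\pi_i)(q_i)-\langle g(p)+p,q\rangle$ is continuous, because the objective is strongly convex. By Brouwer's theorem it has a fixed point $p$. This point is interior and satisfies
$$b_i:=g_i(p)-\nabla R(p_i)\in\partial\pi_i(p_i)\quad\text{for all }i.$$
Choose one, measurably in the anchors, as the *target* $p^k$ of the stage.

We will need $D(p_i,\bar x_i)\le CL$. Concavity of $u_i(\cdot\,;\hat p_{-i})$ and Lipschitz continuity give $\langle g_i(p),p_i-\bar x_i\rangle\le2L+4\varepsilon\sqrt L$. Also $\langle b_i,\bar x_i-p_i\rangle\le D(\bar x_i,p_i)+1$, by Lemmas 2.3 and 2.1(b). The claim follows from
$$J(p_i,\bar x_i)=\langle g_i(p)-b_i,p_i-\bar x_i\rangle+\|p_i-\bar x_i\|^2.$$

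**Noise.** Let $V^t=\mathbb E_tv(\hat x^t)$ and $W_i^t=V_i^t-\nabla R(x_i^t)$. Lemma 2.2, applied conditionally on the other players' actions, gives $\|\mathbb E_t\hat w_i^t-W_i^t\|\le2\varepsilon$.

Call player $i$ *unlucky* in the stage if
$$\max_{t\le\tau_i}\Big\|\sum_{s\le t}(\hat w_i^s-\mathbb E_s\hat w_i^s)\Big\|_{a_i,*}>\varepsilon m.$$
A Hilbert-space martingale with $m$ increments of norm at most $2\sigma$ leaves the ball of radius $y$ with probability at most $2e^{-y^2/(8m\sigma^2)}$ (Pinelis, 1994, Theorem 3.5). So the number $U$ of unlucky players has $\mathbb EU\le2Ne^{-K}$. For a lucky player, Lemma 2.6 gives
$$\Big\|\sum_{t\le\tau_i}W_i^t\Big\|_{a_i,*}\le\theta\tau_i+6\varepsilon m.\tag{4}$$

**Potential.** Let $\Delta(q,x)=\min\{\|q-x\|_x,1\}^2+\|q-x\|^2$. Then $\Delta\le6D$ and $\Delta\le17L$. Define
$$\Psi_k=\sum_i\Delta(p_i^k,a_i^{k+1})+\varepsilon^2M_k.$$

Now fix $k\ge2$ and drop the stage index. A superscript $-$ refers to stage $k-1$. Write $g=g(p)$, $a^+=a^{k+1}$, and
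$$P=\sum_i\min\{r_i,1\},\qquad Q=\sum_i\Delta(p_i,a_i),\qquad Z=\frac1m\sum_{t=1}^m\|x^t-p\|^2.$$

All random profiles are coupled through the same $z$. A player who did not move in stage $k-1$ kept her anchor, so (3) applies to her. Any other player's perturbation changes by at most $2\alpha\le2\varepsilon$. Hence
$$\|\hat p^--a-\zeta\|^2\le C\Psi^-.\tag{5}$$

### C.2 The target is near the anchors

We show that
$$\lambda P+Q\le C\kappa^2\Psi^-.\tag{6}$$

Let $s_i=\|p_i^--a_i\|_{a_i}$. Call $i$ *near* if $s_i\le1/32$, and *far* otherwise. There are at most $C\Psi^-$ far players. Set $y_i=a_i$ for near players and $y_i=p_i^-$ for far players, so that $\|y-a\|^2\le\Psi^-$.

For a near player, Lemma 2.1(a) and $0\preceq\nabla^2R\preceq H$ give $\|\nabla R(p_i^-)-\nabla R(a_i)\|_{a_i,*}\le s_i/(1-s_i)$. Since $\|b_i^-\|_{p_i^-,*}\le\theta-\lambda$,
$$\|g_i^--\nabla R(a_i)\|_{a_i,*}\le\frac{\theta-\lambda+s_i}{1-s_i}\le\theta-\lambda+2s_i.\tag{7}$$

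Let $I_i=\langle g_i-g_i^-,p_i-y_i\rangle+\frac12\|p_i-y_i\|^2$. For a near player, (7) and Lemma 2.3 yield
$$I_i\ge\tfrac12J(p_i,a_i)-\tfrac14h(r_i)+\lambda r_i-2s_ir_i\ge\tfrac18h(r_i)+\lambda r_i-16s_i^2.$$
The last step uses Young's inequality if $r_i\le1$, and $s_i\le1/32$ if $r_i>1$. For a far player, Lemmas 2.3 and 2.1(b) yield
$$I_i\ge\tfrac12J(p_i,p_i^-)-\theta\big(2J(p_i,p_i^-)+2\big)\ge-1.$$

Apply (2) to the pairs $(p,\hat p)$ and $(y,\hat p^-)$. By (3) and (5), we may take $e^2=C(\alpha^2Q+\Psi^-)$. Thus
$$\sum_iI_i\le-\tfrac38\|p-y\|^2+C\varepsilon^2Q+C\kappa^2\Psi^-.$$
Combining these bounds with the count of far players gives $\lambda P+Q\le C\varepsilon^2Q+C\kappa^2\Psi^-$. For small $c_0$, this proves (6).

### C.3 Play tracks the target

We show that
$$\mathbb E\Big[Z+\sum_i\Delta(p_i,a_i^+)\Big]\le C\,\mathbb E\big[\varepsilon^2M+\varepsilon P+\varepsilon\kappa^2Q+\kappa^2LU\big].\tag{8}$$

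Let $X_i^t=\langle V_i^t-g_i,p_i-x_i^t\rangle$. By (3), we may apply (2) to $(x^t,\hat x^t)$ and $(p,\hat p)$ with $e^2=4\alpha^2(M+Q)$. This gives
$$\sum_i\Big(X_i^t-\frac{\|V_i^t-g_i\|^2}{32\kappa^2}\Big)\ge\frac{13}{16}\|x^t-p\|^2-C\varepsilon^2(M+Q).\tag{9}$$

For an upper bound, fix $i$ and put $Y^t=X_i^t-\frac34\|p_i-x_i^t\|^2$. We have
$$X_i^t=\langle W_i^t-b_i,p_i-x_i^t\rangle-J(p_i,x_i^t)+\|p_i-x_i^t\|^2.$$
Since $J(p_i,x_i^t)\ge\|p_i-x_i^t\|^2$, it follows that
$$Y^t\le\langle W_i^t-b_i,p_i-x_i^t\rangle-\tfrac34J(p_i,x_i^t).$$

*Moving rounds.* Replacing $b_i$ by $b_i^t$ costs at most $J/4$, by Lemma 2.3. Replacing $W_i^t$ by $\mathbb E_t\hat w_i^t$ costs at most $J/4+4\varepsilon^2$. Now use Lemma 2.6 with $q=p_i$, together with $D(p_i,\bar x_i)\le CL$ and (1). Up to a term of mean zero,
$$\sum_{t>\tau_i}Y^t\le Cm\varepsilon^2\mathbf 1_{\tau_i<m}-\frac{m-\tau_i}4D(p_i,x_i^{m+1}).$$
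The omitted term is $\sum_{t>\tau_i}\langle\mathbb E_t\hat w_i^t-\hat w_i^t,p_i-x_i^t\rangle$. It has mean zero because $p_i$, $x_i^t$ and the event $\{t>\tau_i\}$ are determined before round $t$.

*Resting rounds, first case.* Suppose $i$ is lucky and $\tau_i\ge48\varepsilon m$. By (4), Lemma 2.3 and $J\ge\max\{h,D\}$,
$$\sum_{t\le\tau_i}Y^t\le6\varepsilon mr_i-\frac{\tau_i}4h(r_i)-\frac{\tau_i}4D(p_i,a_i)\le6\varepsilon m\min\{r_i,1\}-\frac{\tau_i}4D(p_i,a_i).$$
Here we used $h(r_i)\ge r_i/2$ when $r_i>1$.

*Resting rounds, second case.* Otherwise, Young's inequality gives
$$\sum_{t\le\tau_i}\Big(Y^t-\frac{\|V_i^t-g_i\|^2}{32\kappa^2}\Big)\le8\kappa^2\tau_i\|p_i-a_i\|^2.$$
If $\tau_i<48\varepsilon m$, the right side is at most $Cm\varepsilon\kappa^2\|p_i-a_i\|^2$, and $a_i^+=x_i^{m+1}$. If $i$ is unl
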